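# SHARP STABILITY AND SAMPLE COMPLEXITY OF MEAN-FIELD PREDICTORS: A CRITICAL FORECAST HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean-field predictors of Park & Kong (2026) start on the observed path and interact through the unit vector $(x-y)/|x-y|$. A path carries a one-dimensional measure, and one is exactly the dimension at which this force stops generating a Lipschitz velocity field. We determine the resulting loss of accuracy in every dimension $d\ge2$. Consider the repulsive system with constant graphon, and a path whose points separate at speed at least $L$. At horizon $t$, a perturbation of size $\varepsilon$ moves the predictors by at most $C\varepsilon^{\beta}$, where $\beta=L/(L+2t)$. White noise on a linear trend attains this bound. Given $N$ independent observations, the minimax error in recovering their mean-field trajectories is $N^{-\frac12\min(1,\sqrt e\,\beta)+o(1)}$, and the particle sampler achieves it. The Monte Carlo exponent therefore survives exactly until $t_*=(\sqrt e-1)L/2$. We also find the sharp exponents for the exponential graphon. The proofs rest on a dimension-free spreading inequality for which the straight line is extremal.

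## 1 INTRODUCTION

Park & Kong (2026) forecast a continuous sequence by launching one predictor from each past observation $y_u$. The predictors interact through a graphon $W(u,v)$ and the normalized difference $\mathbf{Proj}(z)=z/|z|$. That work gives a sampling bound and tests robustness to white noise experimentally. Its analysis controls the Lipschitz constant of $\mathbf{Proj}$ through a separation hypothesis, (H2).

Predictors launched from a continuous path are not separated. The derivative of $\mathbf{Proj}$ has size $1/|z|$, and its integral along a smooth curve diverges logarithmically. Existing theories for this force in $d\geq2$ assume a density or a fixed amount of diffusion. This leaves a question specific to the architecture: *when the predictors start on the observed path, how do their sensitivity to noise and the number of observations they need depend on the forecast horizon?* We give two answers.

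- **Robustness.** The system is well posed and Hölder stable, with an explicit exponent $\beta_t$ that decreases in time. White noise on a linear trend shows that the exponent is optimal.
- **Sample complexity.** The sampling error is at most $N^{-\frac12\min(1,\sqrt e\beta_t)+o(1)}$, and no algorithm has a better worst-case exponent. Sampling error is thus amplified less than a general perturbation of size $N^{-1/2}$, and its exponent is unaffected until a critical horizon.

**Problem Setup.** We isolate the interaction by setting the individual drift to zero and freezing the neural gains at positive constants. After rescaling, labels lie in $\mathbb O=[-\frac12,\frac12]$ and $W(u,u)=1$. Let $\mathcal P_L$ be the set of laws $p(u,y)$ on $\mathbb O\times\mathbb R^d$ with uniform labels such that
$$|y-y'|\ge L|u-u'|\qquad\text{for all }(u,y),(u',y')\text{ in the support.}$$
This class contains every path with $|y_u-y_v|\ge L|u-v|$, and no smoothness is required. The reference system has no diffusion. Diffusion enters as a perturbation in Section 3.

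## 2 MEAN-FIELD PREDICTORS STARTED ON A PATH

Agents $i,j,k$ range over a probability space, and agent $i$ carries a pair $(u_i,y_i)$ with law $p$. We write $\mathbb E_k$ for integration in $k$, $W_{ik}=W(u_i,u_k)$, and $X_{ik}=X_i-X_k$. Other differences are abbreviated in the same way. Let $K(z)=z/|z|$ and $K(0)=0$.

**Definition 2.1.** *(Mean-field Predictors) The predictors solve, for every agent $i$,*
$$X_i(t)=y_i+\int_0^tF_i(X(s))\,ds,\qquad F_i(X):=\mathbb E_k\big[W_{ik}K(X_{ik})\big].\tag{1}$$

The main example is $p\in\mathcal P_L$ with the *exponential graphon* $W(u,v)=e^{-\kappa|u-v|}$, $\kappa\ge0$. For this graphon set $V=2(1-e^{-\kappa/2})$. The upper bounds hold under the more general assumptions (A1)–(A3) of Section A.3. For the constant graphon, these only require that every ball of radius $a$ have initial mass at most $2a/L$.

**Definition 2.2.** *(Exponents) Fix a horizon $T<L/V$, with no restriction when $V=0$. For $t\le T$, set*
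$$L_t=L+(2-V)t,\quad \lambda_t=\frac2{L_t},\quad \tau_t=\int_0^t\lambda_s\,ds,\quad \beta_t=e^{-\tau_t},\quad \gamma_t=\min(1,\sqrt e\,\beta_t).\tag{2}$$

For the exponential graphon,
$$\beta_t=\big(1+2e^{-\kappa/2}t/L\big)^{-e^{\kappa/2}},$$
which equals $L/(L+2t)$ when $\kappa=0$. Constants $c,C>0$ depend on $L,V,\kappa,T$, and on the parameter $\eta$ when it is present. They never depend on $d$.

**Proposition 2.3.** *(Well-posedness and Spreading) Under (A1) and (A2), Eq (1) has a unique solution on $[0,T]$. For every agent $i$ and every measurable set $E$ of agents,*
$$\mathbb E_k\big[\mathbf 1_E\,|X_{ik}(t)|\big]\ \ge\ \frac{\mathbb P(E)^2}{4}\Big(L-Vt+2t\inf_{k\in E}W_{ik}\Big).\tag{3}$$
*Moreover, for $0<a\le1$ and $|y_{ij}|\le1$,*
$$\mathbb E_k\frac{W_{ik}}{|X_{ik}(t)|+a}\le\lambda_t\log\frac1a+C,\tag{4}$$
$$|X_{ij}(t)|\le C|y_{ij}|^{\beta_t}.\tag{5}$$

For the constant graphon, Eq (3) is an equality when $y_u=Lue_1$ and $E$ is an interval centered at $u_i$. In this sense no configuration spreads more slowly than a straight line. The exact constant matters, because the coefficient $\lambda_t$ in Eq (4) determines every exponent below.

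## 3 ROBUSTNESS OF MEAN-FIELD PREDICTORS

Let $\|\cdot\|$ be the $L^2$ norm over agents. The agent space may be enlarged to carry additional randomness.

**Proposition 3.1.** *(Hölder Stability) Assume (A1)–(A3). Let $0<\varepsilon\le1$, and suppose that*
$$Y(t)=y+\int_0^tF(Y(s))\,ds+\mathsf e(t),\qquad \sup_{t\le T}\|\mathsf e(t)\|\le\varepsilon .$$
*Then $\|Y(t)-X(t)\|\le C\varepsilon^{\beta_t}$ for all $t\le T$.*

No regularity is required of $Y$, and its law may be atomic. The term $\mathsf e$ can represent observation noise or discretization error. Taking it to be $\sigma$ times a Brownian motion shows that the diffusive predictors converge to Eq (1) at rate $(\sigma\sqrt d)^{\beta_t}$.

For the constant graphon, let $\mu_t$ be the law of $X(t)$, and let $\nu_t$ be the law of any other solution with $\mathcal W_2(\mu_0,\nu_0)\le1$. An optimal initial coupling gives
$$\mathcal W_2(\mu_t,\nu_t)\le C\,\mathcal W_2(\mu_0,\nu_0)^{L/(L+2t)}.$$

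**Proposition 3.2.** *(White Noise Is Extremal) Take the exponential graphon and $d\ge2$. Let $X$ start from $Lue_1$. Let $Y$ start from $Lue_1+\varepsilon\mathsf Ge_2$, where $\mathsf G$ is a standard Gaussian independent of $u$. For small $\varepsilon$ and all $t\le T$,*
$$\mathcal W_2\big(\mathbf{Law}\,Y(t),\mathbf{Law}\,X(t)\big)\ge c\,\varepsilon^{\beta_t}\big(\log\tfrac1\varepsilon\big)^{-C}.$$
*When $\kappa=0$, the logarithmic factor can be omitted.*

## 4 SAMPLING MEAN-FIELD PREDICTORS

Draw $N$ agents independently from $p$. The particle sampler is
$$\dot Y_i=\frac1N\sum_{k\ne i}W_{ik}K(Y_{ik}),\qquad Y_i(0)=y_i.\tag{6}$$
At a collision, $K$ may take any value in the unit ball. Filippov solutions then exist, and the next bound holds for all of them.

**Proposition 4.1.** *(Sampling Complexity) Assume (A1) and (A2). For $\eta\in(0,\frac12)$, put*
$$\gamma_t^\eta=\exp\Big(-\frac{(\tau_t-\frac12+\eta)_+}{1-\eta}\Big),$$
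*so that $\beta_t^2\le\gamma_t^\eta\le\gamma_t$ and $\gamma^\eta_t\to\gamma_t$ as $\eta\to0$. With probability at least $1-CN^{-2}$,*
$$\max_{i\le N}|Y_i(t)-X_i(t)|\le C\Big(\frac{\log N}{N}\Big)^{\gamma_t^\eta/2}\qquad\text{for all }t\le T.$$

To compare the sampler with other algorithms, define
$$\mathcal R_N(T)=\inf_{\hat X}\sup_{p\in\mathcal P_L}\mathbb E\max_{i\le N}|\hat X_i-X_i(T)|,$$
where $\hat X$ ranges over all measurable functions of the $N$ observations.

**Proposition 4.2.** *(Minimax Rate) For the exponential graphon, any $d\ge2$, and any $0<T<L/V$,*
$$\mathcal R_N(T)=N^{-\frac12\min(1,\ \sqrt e\,\beta_T)+o(1)}.\tag{7}$$

The transition occurs at $\tau_t=\frac12$. This time always lies in the admissible range, since for $0<V<2$ we have $\tau_{L/V}=\frac{2}{2-V}\log\frac2V\ge1$. For the constant graphon, accuracy $\varepsilon$ at horizon $t$ requires
$$N=\varepsilon^{-\max\{2,\ 2(1+2t/L)/\sqrt e\}+o(1)}$$
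observations in the worst case. **Beyond the critical horizon, the exponent of the sample complexity grows linearly with the horizon.**

**Origin of the Constant $\sqrt e$.** The following heuristic is not used in the proofs. At spatial scale $N^{-a}$, sampling creates a disturbance of amplitude $N^{-(1+a)/2}$. By Eq (4) it grows by the factor $N^{a\tau}$, and it reaches its own wavelength at $\tau=(1-a)/(2a)$. Afterwards it evolves as in Proposition 3.1, with exponent $ae^{(1-a)/(2a)}\beta_t$. This exponent is smallest at $a=\frac12$, where it equals $\frac12\sqrt e\,\beta_t$.

## 5 RELATED WORK

**Graphon Particle Systems.** Bayraktar et al. (2023) prove stability and laws of large numbers for Lipschitz interactions. The sampling bound of Park & Kong (2026) builds on that theory. Entropy methods handle bounded discontinuous forces when the diffusion is fixed (Lacker, 2023), with constants that degenerate as it vanishes.

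**The Distance Kernel.** With constant graphon, Eq (1) is the repulsive part of the energy-distance gradient flow. In one dimension it has a convex structure (Bonaschi et al., 2015), which is lost for $d\ge2$. Bertozzi et al. (2011) treat densities in $L^p$ with $p>d/(d-1)$.

The closest result is due to Rosenzweig et al. (2026). In that subcritical class they prove global well-posedness and an $N^{-1/2}$ mean-field rate, in maximum mean discrepancy, on every finite horizon. Chizat et al. (2026) and Hess-Childs et al. (2026) reach scaling-critical classes of densities, and Nguyen & Serfaty (2026) treat general forces with smooth limiting densities. These works allow target measures or other kernels, which we do not consider.

Our assumption (A1) contains all densities in $L^{d/(d-1)}$, by Hölder's inequality, as well as singular measures on curves. To our knowledge, neither the exponents in Eq (2) nor the lower bounds have appeared before.

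**Log-Lipschitz Flows.** Stability exponents that decay in time go back to Yudovich (1963); see Loeper (2006) for a Wasserstein version. Estimates with a decreasing Hölder index are due to Bahouri & Chemin (1994). Our two-point maximum principle is in the spirit of Kiselev et al. (2007), and the statistical reduction is Le Cam's method (Tsybakov, 2009). Eq (3) can be viewed as a multidimensional analogue of Oleinik's estimate for the Burgers equation.

## 6 CONCLUSION

Starting unit-vector interactions on an observed path produces two sharp exponents: $\beta_t$ for perturbations and $\frac12\min(1,\sqrt e\beta_t)$ for sampling. The upper bounds pass to forecasts formed with fixed bounded weights, up to the usual Monte Carlo error of the average. The lower bounds concern the predictors themselves, and averaging may cancel part of their error. The minimax examples depend on $N$. We have not treated state-dependent gains, individual drifts, or horizons beyond $L/V$.

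## REFERENCES

- H. Bahouri, J.-Y. Chemin. Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides. *Arch. Ration. Mech. Anal.*, 1994.
- E. Bayraktar, S. Chakraborty, R. Wu. Graphon mean field systems. *Ann. Appl. Probab.*, 2023.
- A. Bertozzi, T. Laurent, J. Rosado. $L^p$ theory for the multidimensional aggregation equation. *Comm. Pure Appl. Math.*, 2011.
- G. Bonaschi, J. Carrillo, M. Di Francesco, M. Peletier. Equivalence of gradient flows and entropy solutions for singular nonlocal interaction equations in 1D. *ESAIM COCV*, 2015.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- E. Hess-Childs, M. Rosenzweig, S. Serfaty. Another look at regularity in transport-commutator estimates. arXiv:2601.02326, 2026.
- A. Kiselev, F. Nazarov, A. Volberg. Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. *Invent. Math.*, 2007.
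- D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 2023.
- G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 2006.
- Q. H. Nguyen, S. Serfaty. Singular mean-field limits via a multiscale mollification metric. arXiv:2607.10686, 2026.
- S. Park, B. Kong. Mean-field neural differential equations: a game-theoretic sequence prediction. 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- V. Yudovich. Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.*, 1963.

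# A APPENDIX

## A.1 NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $X,\ Y,\ \xi=Y-X$ | Reference system, perturbed system, error |
| $z_i$ | Second coordinate of $Y_i$ in the lower bounds |
| $L_t,\lambda_t,\tau_t,\beta_t,\gamma_t$ | Quantities in Eq (2) |
| $\omega_t,M_t,s_t,\delta_t$ | Modulus of continuity, with its amplitude, index and cutoff |

## A.2 MATHEMATICAL BACKGROUND

**The Kernel.** As a subgradient of the norm, $K$ is monotone. It satisfies $|\nabla K(x)|\le1/|x|$ and $|\nabla^2K(x)|\le C/|x|^2$ in operator norm. For $\delta>0$,
$$|K(x+h)-K(x)|\le\min(2,\,2|h|/|x|),\tag{8}$$
$$|K(x+h)-K(x)|\le\frac{|h|}{|x|+\delta}+18\Big(\frac{|h|+\delta}{|x|+|h|+\delta}\Big)^2.\tag{9}$$
To check Eq (9), note that its last term is at least $2$ when $|x|\le2(|h|+\delta)$. Otherwise the left side is at most $|h|/(|x|-|h|)$, which exceeds $|h|/(|x|+\delta)$ by at most $2(|h|+\delta)^2/|x|^2$.

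**Linear Growth.** Suppose a probability measure $\mathbb Q$ satisfies $\mathbb Q(k:|X_{ik}|\le a)\le Ca$ for $a\in[a_0,1]$. Let $\phi\ge0$ be nonincreasing, and constant on $[0,a_0]$. The layer-cake formula gives
$$\int\phi(|X_{ik}|)\,\mathbb Q(dk)\le C\int_0^1\phi(a)\,da.\tag{10}$$

**A Comparison Principle.** Let $0\le D\le C$ be Lipschitz, with $D(0)\le\varepsilon\le1$. Suppose that
$$\dot D\le D\big(\lambda_t\log\tfrac1D+C\big)+C\varepsilon\log\tfrac e\varepsilon\qquad\text{whenever }0<D\le1.\tag{11}$$
Then $D(t)\le C\varepsilon^{\beta_t}$.

Indeed, put $g=\log(D/\varepsilon^{\beta_t})$. Since $\dot\beta_t=-\lambda_t\beta_t$, we have $\dot g\le C+C\varepsilon^{1-\beta_t}\log(e/\varepsilon)$ where $g\ge0$. The integral of this bound is at most $C$, because $1-\beta_t\ge ct$. This proves the claim until $D$ reaches $1$. From then on $\varepsilon^{\beta_t}\ge c$, and the bound $D\le C$ suffices.

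**Bernstein's Inequality** (Pinelis, 1994). Let $Z_1,\dots,Z_n$, $n\le N$, be i.i.d. vectors in a Hilbert space, with $|Z_k|\le b$ and $\mathbb E|Z_k|^2\le v$. Put $m^2=\log N/N$. With probability at least $1-N^{-20}$,
$$\Big|\frac1N\sum_k(Z_k-\mathbb EZ_k)\Big|\le C(m\sqrt v+m^2b).$$

## A.3 ASSUMPTIONS

1. **(A1)** $\mathbb P(k:|y_k-x|\le a)\le2a/L$ for all $x\in\mathbb R^d$ and $a>0$.
2. **(A2)** $W$ is symmetric, $0\le W\le1+\kappa$, and $W_{ii}=1$. For all $i,j,k$,
$$|W_{ik}-W_{jk}|\le\kappa|y_{ij}|/L,\qquad \mathbb E_k|W_{ik}-W_{jk}|\le V|y_{ij}|/L.$$
3. **(A3)** $W$ is a positive semidefinite kernel.

All three hold for $p\in\mathcal P_L$ and the exponential graphon, since $\sup_u\int_{\mathbb O}|\partial_uW(u,v)|\,dv=2(1-e^{-\kappa/2})$.

## A.4 PROOFS

### A.4.1 WELL-POSEDNESS AND SPREADING

*Proof of Proposition 2.3.*

**1. Separation.** Every solution satisfies, for almost every $t$,
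$$\frac d{dt}|X_{ji}|\ge\mathbb E_k\Big[W_{ik}\,K(X_{ji})\cdot\big(K(X_{jk})-K(X_{ik})\big)\Big]-\frac VL|y_{ij}|.\tag{12}$$
The integrand is nonnegative by monotonicity. Hence $|X_{ij}(t)|\ge(1-Vt/L)|y_{ij}|\ge c|y_{ij}|$, and therefore
$$\tfrac d{dt}|X_{ij}|\ge-C|X_{ij}|,\qquad|W_{ik}-W_{jk}|\le C|X_{ij}|,\qquad\mathbb P(k:|X_{ik}|\le a)\le Ca.\tag{13}$$

**2. Existence and uniqueness.** By Eq (8),
$$|K(x+h)-K(x)|\le2\cdot\mathbf 1_{|x|\le\delta}+\frac{4|h|}{|x|+\delta}.$$
Eq (10) and Schur's test then give, for $\delta\le1$,
$$\|F(X+\xi)-F(X)\|\le C\|\xi\|\log(e/\delta)+C\delta,\tag{14}$$
both in $L^2$ and in the supremum norm. Uniqueness follows from Osgood's lemma.

For existence, replace $K$ by $K_n(x)=x/\sqrt{|x|^2+n^{-2}}$. This kernel is Lipschitz, monotone and bounded by $1$. The corresponding solutions $X^n$ exist and satisfy Step 1. Since $|K_n(x)-K(x)|\le\min(1,(n|x|)^{-2})$, Eq (10) gives $\sup_i|\dot X_i^n-F_i(X^n)|\le C/n$. By Eq (14) and Osgood's lemma, $X^n$ converges uniformly to a solution. Eq (14) also shows that this solution is $C^1$ in time.

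**3. The spreading inequality.** Fix $i$ and put $n_j=K(X_{ji})$. For almost every pair $(j,k)$, the points $X_i,X_j,X_k$ are distinct. The triangle inequality then gives
$$(n_j-n_k)\cdot K(X_{jk})=\frac{|X_{ji}|+|X_{ki}|}{|X_{jk}|}\,(1-n_j\cdot n_k)\ \ge\ 1-n_j\cdot n_k.$$
Symmetrizing in $j$ and $k$, we obtain
$$\iint_{E\times E}n_j\cdot\big(K(X_{jk})+n_k\big)\ \ge\ \frac12\iint_{E\times E}(1+n_j\cdot n_k)\ \ge\ \frac{\mathbb P(E)^2}2 .$$
Restrict the expectation in Eq (12) to $k\in E$, and integrate over $j\in E$ and over time. This gives
$$\int_E|X_{ji}(t)|\ge\Big(1-\frac{Vt}L\Big)\int_E|y_{ji}|+\frac t2\,\mathbb P(E)^2\inf_{k\in E}W_{ik}.$$
By (A1), $\int_E|y_{ji}|\ge\int_0^\infty(\mathbb P(E)-2a/L)_+\,da=L\,\mathbb P(E)^2/4$. This proves Eq (3).

**4. Consequences.** Take $E=\{k:|X_{ik}(t)|<b\}$ with $b\le1$. By Eq (13), $\mathbb P(E)\le Cb$ and $\inf_EW_{ik}\ge1-Cb$. Thus Eq (3) yields
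$$\mathbb E_k(b-|X_{ik}|)_+\le b\,\mathbb P(E)-\tfrac14L_t\mathbb P(E)^2+Cb^3\le b^2/L_t+Cb^3.$$
For $b\ge1$ the left side is at most $b$. Insert both bounds into the identity
$$\frac1{x+a}=\int_0^\infty\frac{2(b-x)_+}{(b+a)^3}\,db.$$
This proves Eq (4) without the weight. The weight only changes the constant, since $W_{ik}\le1+C|X_{ik}|$.

Finally, put $D=|X_{ij}|$ and use Eq (9) with $\delta=D$. Eqs (4), (10) and (13) give $\dot D\le D(\lambda_t\log(1/D)+C)$ for $D\le1$. The comparison principle proves Eq (5). $\square$

### A.4.2 STABILITY AND ITS SHARPNESS

*Proof of Proposition 3.1.* Since $W$ is symmetric and $K$ is odd,
$$\langle\xi,F(X+\xi)-F(X)\rangle=\tfrac12\mathbb E_i\mathbb E_k\Big[W_{ik}\,\xi_{ik}\cdot\big(K(X_{ik}+\xi_{ik})-K(X_{ik})\big)\Big].$$
Apply Eq (9) with $\delta\le1$. Its first term contributes
$$\mathbb E_i\Big[|\xi_i|^2\,\mathbb E_k\frac{W_{ik}}{|X_{ik}|+\delta}\Big]-\mathbb E_i\mathbb E_k\frac{W_{ik}\,\xi_i\cdot\xi_k}{|X_{ik}|+\delta}.$$
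The function $1/(|x|+\delta)=\int_0^\infty e^{-s\delta}e^{-s|x|}ds$ is positive definite. By (A3) and the Schur product theorem, the subtracted term is nonnegative.

The second term of Eq (9) contributes at most $C\,\mathbb E_i\mathbb E_k\psi(|\xi_{ik}|,|X_{ik}|)$, where
$$\psi(h,a)=h\Big(\frac{h+\delta}{a+h+\delta}\Big)^2.$$
This function increases in $h$, so $\psi(|\xi_{ik}|,a)\le\psi(2|\xi_i|,a)+\psi(2|\xi_k|,a)$. By Eq (10), the contribution is at most $C\,\mathbb E_i|\xi_i|(|\xi_i|+\delta)$. With Eq (4), we conclude that
$$\langle\xi,F(X+\xi)-F(X)\rangle\le\big(\lambda_t\log\tfrac1\delta+C\big)\|\xi\|^2+C\delta\|\xi\|.\tag{15}$$

Now take $\xi=Y-X$ and $D^2=\|\xi-\mathsf e\|^2+\varepsilon^2$. Then $D$ is bounded, $D(0)=\varepsilon\le D$, and $\|\xi\|\le D+\varepsilon$. Also
$$D\dot D=\langle\xi-\mathsf e,F(Y)-F(X)\rangle.$$
Eqs (14) and (15) with $\delta=D$ give Eq (11), and the claim follows. $\square$

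*Proof of Proposition 3.2.*

**1. The two solutions.** The clean solution is $X_u(t)=x_t(u)e_1$, where
$$x_t(u)=Lu+t\int_{\mathbb O}W(u,v)\operatorname{sgn}(u-v)\,dv,\qquad x_t'(u)=L+2te^{-\kappa/2}\cosh(\kappa u).\tag{16}$$
In particular $x_t'(0)=L_t$. The noisy law lies in $\mathcal P_L$, so $Y$ is unique. It is therefore planar and symmetric under reflection in the first axis. Proposition 3.1 gives $\|\xi(t)\|\le C\varepsilon^{\beta_t}$.

**2. Transverse growth.** Pair each agent $k$ with its mirror image. With $h=|Y_{ik}\cdot e_1|$ and $\chi(s)=s/\sqrt{h^2+s^2}$, we get
$$\dot z_i=\tfrac12\mathbb E_k\big[W_{ik}\big(\chi(z_k+z_i)-\chi(z_k-z_i)\big)\big].\tag{17}$$
Each term has the sign of $z_i$. Put $D_{ik}=|X_{ik}|$ and $b=|\xi_i|+|\xi_k|$. If $b\le D_{ik}/8$, then on the interval between the two arguments
$$\chi'\ge\frac{(D_{ik}-b)^2}{(D_{ik}+2b)^3}\ge\frac1{D_{ik}}-\frac{8b}{D_{ik}^2}.$$
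If $b>D_{ik}/8$, the last expression is negative. Hence, for any $a>0$,
$$\frac d{dt}\log|z_i|\ge\mathbb E_k\Big[\mathbf 1_{|u_i-u_k|\ge a}\,W_{ik}\Big(\frac1{D_{ik}}-\frac{8(|\xi_i|+|\xi_k|)}{D_{ik}^2}\Big)\Big].$$

**3. Averaging.** Average over $I=\{|u_i|\le\theta\}$, where $\theta\le\frac14$. Eq (16) bounds the right side below by
$$(\lambda_t-C\kappa\theta)\log(1/a)-C-C\|\xi\|/(\theta a).$$
Choose $a=\varepsilon^{\beta_t}/\theta$ and integrate in time, using $\int_0^t\lambda_s\beta_s\,ds=1-\beta_t$. We obtain
$$\mathbb E\big[\log|z_i(t)|\,\big|\,I\big]\ge\beta_t\log\varepsilon-C\kappa\theta\log\tfrac1\varepsilon-C\log\tfrac1\theta.$$
Take $\theta=1/\log(1/\varepsilon)$, or $\theta=\frac14$ when $\kappa=0$, and apply Jensen's inequality. The clean law lies on the first axis, so the Wasserstein distance is at least $\|z(t)\|$. $\square$

### A.4.3 SAMPLING ERRORS

We control the error through a modulus of continuity whose index decreases in time. Fix $\eta\in(0,\frac12)$, a large constant $A$, and a small $m>0$. Define
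$$s_t=\max(\tfrac12-\tau_t,\eta),\qquad\delta_t=M_t^{1/(1-s_t)},\qquad\omega_t(a)=M_t\min\big(1,\max(a,\delta_t)\big)^{s_t},$$
where
$$M_0=m,\qquad \dot M_t/M_t=A+\mathbf 1_{\{s_t=\eta\}}\,\lambda_t\log(1/\delta_t).$$
This equation is linear in $\log M_t$, and solving it gives $M_t\asymp m^{\gamma_t^\eta}$. For small $m$, both $M_t$ and $\delta_t$ increase, and $m^2\le\delta_t\le M_t<1$. We also have
$$\omega_t(a)\le a(\delta_t/a)^{1/2}\qquad\text{for }a\ge\delta_t.\tag{18}$$

**Proposition A.1.** *(Propagation of the Modulus) Let $X$ be as in Proposition 2.3, and let $\mathbb Q$ be a probability measure on a set of agents. Suppose $\xi$ is uniformly Lipschitz in time, $\xi(0)=0$, and*
$$\dot\xi_i=\int W_{ik}G_{ik}\,\mathbb Q(dk)+f_i,\qquad G_{ik}:=K(X_{ik}+\xi_{ik})-K(X_{ik}).$$
*Assume the following for all $i,j$ in the set, all $t\le T$, and all $a\in[m^2,1]$:*

1. *$\mathbb Q(k:|X_{ik}|\le a)\le Ca$;*
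2. *$\int W_{ik}(|X_{ik}|+a)^{-1}\,\mathbb Q(dk)\le\lambda_t\log(1/a)+C$;*
3. *$|f_i|\le Cm$, and $|f_{ij}|\le Cm\sqrt a$ whenever $|X_{ij}|\le a$.*

*Then $A$ can be chosen independently of $m$ so that, for small $m$,*
$$|\xi_{ij}|\le\omega_t(|X_{ij}|),\qquad|\dot\xi_{ij}|\le C\log\tfrac1m\,|\xi_{ij}|+C\omega_t(|X_{ij}|),\qquad|\xi_i|\le CM_t.\tag{19}$$

*Proof.* Work on a time interval on which $|\xi_{ij}|\le2\omega(|X_{ij}|)$ for all pairs. We will improve the factor $2$ to $1$. This suffices, because the ratios $|\xi_{ij}|/\omega(|X_{ij}|)$ are equicontinuous in time. The constants below do not depend on $A$.

**1. Nearby agents.** By Eq (8), $|G_{ik}|\le\min(2,4\omega(a)/a)$ with $a=|X_{ik}|$. Eq (10) and $s_t\ge\eta$ give
$$\int_{|X_{ik}|\le b}|G_{ik}|\,\mathbb Q(dk)\le C\omega(b),\qquad\delta_t\le b\le\infty.\tag{20}$$
Fix $i,j$ and put $\rho=\min(1,\max(|X_{ij}|,\delta_t))$. Write
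$$\dot\xi_{ij}=\int W_{ik}(G_{ik}-G_{jk})\,d\mathbb Q+\int(W_{ik}-W_{jk})G_{jk}\,d\mathbb Q+f_{ij}.$$
The last two terms are at most $C\rho M_t+Cm\sqrt\rho\le C\omega(\rho)$. If $\rho=1$, Eq (20) bounds the first term by $C\omega(\rho)$ as well. If $\rho<1$, it gives that bound for the agents with $|X_{ik}|\le100\rho$.

**2. Distant agents.** Let $\rho<1$ and $a=|X_{ik}|>100\rho$. For $\theta\in[0,1]$, put $X^\theta=X_{ik}-\theta X_{ij}$ and $\xi^\theta=\xi_{ik}-\theta\xi_{ij}$. By Eq (18),
$$|X^\theta|\ge a-\rho,\qquad |\xi^\theta|\le4\omega(a)\le0.4a,\qquad |X_{ij}+\xi_{ij}|\le3\rho.$$
The fundamental theorem of calculus gives
$$G_{ik}-G_{jk}=\int_0^1\Big[\nabla K(X^\theta)\xi_{ij}+\big(\nabla K(X^\theta+\xi^\theta)-\nabla K(X^\theta)\big)(X_{ij}+\xi_{ij})\Big]d\theta.$$
Therefore
$$|G_{ik}-G_{jk}|\le\frac{|\xi_{ij}|}{a+\rho}+\frac{C\rho\,\omega(a)}{a^2}.$$
Since $s_t\le\frac12$, Eq (10) bounds the integral of the last term by $C\omega(\rho)$. With hypothesis 2 and Step 1, we obtain in all cases
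$$|\dot\xi_{ij}|\le\lambda_t\log(1/\rho)\,|\xi_{ij}|+C\omega(\rho).\tag{21}$$

**3. Comparison.** Eq (13) and the monotonicity of $\delta_t$ give $\dot\rho\ge-C\rho$. Hence, both before and after $s_t$ reaches $\eta$,
$$\frac d{dt}\log\omega_t(\rho)=\frac{\dot M_t}{M_t}+\dot s_t\log\rho+s_t\frac{\dot\rho}\rho\ge\lambda_t\log\frac1\rho+A-C.$$
For large $A$, the difference $|\xi_{ij}|-\omega_t(\rho)$ therefore has derivative at most $\lambda_t\log(1/\rho)$ times itself. It starts negative, so it stays negative.

This proves the first bound in Eq (19). The second follows from Eq (21). The third follows from Eq (20) with $b=\infty$, which gives $|\dot\xi_i|\le CM_t$. $\square$

*Proof of Proposition 4.1.* Let $\mathbb Q$ be the empirical measure and $m^2=\log N/N$. The error satisfies the equation in Proposition A.1, with
$$f_i=\int W_{ik}K(X_{ik})\,(\mathbb Q-\mathbb P)(dk).$$
Eq (8) remains valid for any choice of $K$ at a collision of the $Y_i$. It remains to verify the three hypotheses.

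Condition on agents $i$ and $j$, and apply Bernstein's inequality to the others. Eqs (8), (10) and (13) give the following bounds for $a\ge m^2$.

| Summand | $b$ | $v$ | Deviation |
|---|---|---|---|
| $\mathbf 1\{\lvert X_{ik}\rvert\le a\}$ | $1$ | $Ca$ | $Ca$ |
| $W_{ik}/(\lvert X_{ik}\rvert+a)$ | $C/a$ | $C/a$ | $C$ |
| $W_{ik}K(X_{ik})$ | $C$ | $C$ | $Cm$ |
| $W_{ik}K(X_{ik})-W_{jk}K(X_{jk})$, when $\lvert X_{ij}\rvert\le a$ | $C$ | $Ca$ | $Cm\sqrt a$ |

The terms $k\in\{i,j\}$ add $O(b/N)$, which is absorbed. The means in the first two rows are bounded by Eqs (13) and (4).

Take a union bound over all pairs, all dyadic $a$, and a time grid of mesh $N^{-6}$. By (A1), with probability at least $1-CN^{-2}$ all initial distances exceed $N^{-4}$. Each $K(X_{ik}(t))$ is then $CN^4$-Lipschitz in time. Together with Eq (14) and the bounded speeds, this extends the estimates to all $t$ and $a$, with larger constants. Proposition A.1 gives $|\xi_i|\le CM_t\le Cm^{\gamma_t^\eta}$. $\square$

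### A.4.4 THE MINIMAX LOWER BOUND

*Proof of Proposition 4.2.* The upper bound follows from Proposition 4.1, since the error of the sampler is always bounded. For the lower bound we work in the plane.

**1. Reduction to two laws.** Let $p^0,p^1\in\mathcal P_L$ have the same support, with $\chi^2(p^1\|p^0)\le1/N$. Let $X$ and $Y$ be the corresponding solutions. Suppose that $|Y(T)-X(T)|\ge\Delta$ on a set $E$ with $Np^1(E)\to\infty$.

The two sample laws are at total variation distance at most $\frac12\sqrt{e-1}<\frac23$. Under $p^1$, the sample meets $E$ with probability tending to $1$. On that event, the errors of any estimator against $X$ and against $Y$ sum to at least $\Delta$. Thus $\mathcal R_N(T)\ge c\Delta$.

**2. Short horizons.** Let $y=(Lu,\pm1)$. The two signs have probabilities $\frac12$ under $p^0$ and $\frac12\pm\varepsilon$ under $p^1$, where $\varepsilon=1/(2\sqrt N)$. Each system conserves its own mean, so
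$$\int(Y(T)-X(T))\,dp^1=-\int(X(T)-y)\,d(p^1-p^0).$$
Eq (17), applied to $X$, shows that the two rows move strictly apart. The right side therefore has norm at least $c\varepsilon$. Since $|Y-X|\le2T$, we have $|Y(T)-X(T)|\ge c\varepsilon/2$ on a set of mass at least $c'\varepsilon$. Hence $\mathcal R_N(T)\ge cN^{-1/2}$, which settles the case $\tau_T\le\frac12$.

**3. A trend with a few corrupted observations.** Now assume $\tau_T>\frac12$. Fix $0<\alpha<\beta_T^2/40$. Then fix $0<\eta\le\alpha$ such that
$$10\,\eta\,(T/L)\,e^{8T/L}<\alpha/2.\tag{22}$$
Define $r$ by $4Nr^{2-\alpha}=1$, and put $q=r^\alpha$ and $\ell=\log(1/r)$. All statements below are for small $r$.

Let $y=(Lu,\vartheta r)$ with $\vartheta\in\{0,\pm1\}$. For $|u|>r$, set $\vartheta=0$. For $|u|\le r$, the values $\vartheta=\pm1$ have probabilities $q$ under $p^0$ and $q\mp\sqrt r$ under $p^1$. Both laws belong to $\mathcal P_L$, and $\chi^2(p^1\|p^0)=4r^2/q=1/N$.

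Call the agents with $\vartheta=0$ *clean*, and index them by their labels. Under both laws they have density $\pi(u)=1-2q\mathbf 1_{|u|\le r}$.

Apply Proposition A.1 with $m=r$, $\mathbb Q=p^1$, and
$$f_i=\int W_{ik}K(X_{ik})\,(p^1-p^0)(dk).$$
Hypotheses 1 and 2 hold because $p^1\le(1+r^{1/4})p^0$. The measure $|p^1-p^0|$ has density $\sqrt r$ on two label intervals of length $2r$, so $|f_i|\le4r^{3/2}$. If $|X_{ij}|\le a$, then Cauchy–Schwarz, Eq (8), and $|X_{ik}|\ge c|u_i-u_k|$ give $|f_{ij}|\le Cr\sqrt a$. Thus Eq (19) holds.

**4. The equation for the clean agents.** By symmetry, the clean agents of $X$ stay on the first axis. By separation, they keep their order. The corrupted agents have mass $4qr$ and stay at distance at least $cr$ from them. Comparing velocities with Eq (16) and applying Grönwall's lemma gives
$$X_{uv}=(x_t(u)-x_t(v))e_1+O(q|u-v|).\tag{23}$$

For a clean agent, $z_u=Y_u\cdot e_2=\xi_u\cdot e_2$, and
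$$\dot z_u=\int_{\mathbb O}H(u,w)(z_u-z_w)\,dw+g_u+h_u,\qquad H(u,w):=\frac{W(u,w)\pi(w)}{|Y_{uw}|}\le\frac C{|u-w|}.$$
Here $g_u=f_u\cdot e_2$, and $h_u$ is the integral of $W_{uk}G_{uk}\cdot e_2$ over the corrupted agents. Write $w^+$ for the agent with label $w$ and $\vartheta=1$, and let $\zeta_w\ge cr$ be its height in $X$. Then
$$0\le g_u=2\sqrt r\int_{-r}^r\frac{W(u,w)\,\zeta_w}{|X_u-X_{w^+}|}\,dw\le4r^{3/2},\qquad|h_u|\le Cq\,\omega_t(r).\tag{24}$$
The last bound uses $|G_{uk}|\le C\omega_t(r)/r$.

Suppose $\max(|u|+|v|,r,\delta_t)\le b\le\frac18$. Subtracting the equations for $u$ and $v$ gives
$$\dot z_u-\dot z_v=J\,(z_u-z_v)+\mathrm I+\mathrm{II}+(g_u-g_v)+(h_u-h_v),\tag{25}$$
where
$$J=\int_{|w-u|>2b}H(u,w)\,dw,$$
$$\mathrm I=\int_{|w-u|\le2b}\big[H(u,w)(z_u-z_w)+H(v,w)(z_w-z_v)\big]\,dw,$$
$$\mathrm{II}=\int_{|w-u|>2b}\big(H(v,w)-H(u,w)\big)(z_w-z_v)\,dw.$$
For $a=|w-u|>2b$, Eqs (18), (19) and (23) give
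$$|Y_{uw}|=L_ta\big(1+O(q+a+\sqrt{\delta_t/a})\big),\qquad |Y_{uv}|\le Cb.$$
Also $|Y_{uw}|,|Y_{vw}|\ge ca$ and $q\ell\le 1$. Consequently
$$J=\lambda_t\log(1/b)+O(1),\qquad|H(v,w)-H(u,w)|\le Cb/a^2.\tag{26}$$

**5. Creation of a bump.** Let $t_0=B/\ell$, where $B\ge1$ will be chosen in Step 6. Only constants marked $C_B$ and the terms $o(\cdot)$ may depend on $B$.

For $t\le t_0$ we have $\omega_t(a)\le C_Br(a+r^2)^{1/2}$. Integrating the second bound in Eq (19), starting from $\xi(0)=0$, improves this to
$$|z_w-z_{w'}|\le C_B\,\ell^{-1}r\,(|w-w'|+r^2)^{1/2}.$$
Use Eq (25) with $u=0$ and $v=b=\ell r$. The last estimate, together with $H(w,w')|z_w-z_{w'}|\le1$, yields
$$|\mathrm I|+|\mathrm{II}|\le C_B\big(r^2+\ell^{-1}r\sqrt b\big)=o(r^{3/2}).$$

By Eq (5), $\zeta_w\le C_Br$. Eq (24) then shows that $g_v$, $h_0$ and $h_v$ are all $o(r^{3/2})$. For $t\le1/\ell$, Eq (5) gives $|X_0-X_{w^+}|\le Cr$, so $g_0\ge cr^{3/2}$. At later times $g_0\ge0$. Since $c\ell\le J\le C\ell$, Duhamel's formula gives
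$$z_0(t_0)-z_{\ell r}(t_0)\ge c\,e^{cB}r^{3/2}/\ell.\tag{27}$$

**6. Amplification.** Put $R_t=\ell M_t$ and define
$$S(t)=\max_{u,v\in\mathbb O}\frac{z_u-z_v}{\big(1+(|u|+|v|)/R_t\big)^{3/4}},\qquad\Gamma(t)=\log\frac{\omega_t(R_t)}{S(t)}.$$
The maximum exists by Eq (5), and $S$ is Lipschitz in time. Eq (27) gives $S(t_0)\ge ce^{cB}r^{3/2}/\ell$ and $\Gamma(t_0)\le C_B\log\ell$. We claim that $\Gamma<\alpha\ell$ on $[t_0,T]$. To prove it, we work up to the first time at which equality holds.

Let $(u,v)$ be a maximizing pair. Put $Z=z_u-z_v\ge S$ and $b=R_t+|u|+|v|$. Eqs (19) and (23) give
$$S\,(b/R_t)^{3/4}=Z\le C\omega_t(R_t)(b/R_t)^{1/2}.$$
Hence
$$\log(1/b)\ge\log(1/R_t)-4\Gamma-C\ge\beta_T^2\,\ell/2,\tag{28}$$
so Eq (25) applies.

Comparing $(u,v)$ with the pairs $(w,v)$, $(v,w)$ and $(u,w)$ gives
$$z_u-z_w\ge-Z\frac{|w-u|}b,\qquad z_w-z_v\ge-Z\frac{|w-v|}b,\qquad|z_w-z_v|\le Z\Big(1+\frac{|w-u|}b\Big)^{3/4}.$$
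The first two inequalities imply $\mathrm I\ge-CZ$. The third, with Eq (26), implies $|\mathrm{II}|\le CZ$. By Eq (24), $|h_u-h_v|\le Cqe^\Gamma S\le CZ$. Since $R_t$ increases, we conclude that for almost every $t$,
$$\dot S/S\ge\lambda_t\log(1/b)-C-4r^{3/2}/S.\tag{29}$$

By Eq (28), $\dot S\ge c_1\ell S-4r^{3/2}$ with $c_1=\lambda_T\beta_T^2/4$. Choose $B$ so that $c_1\ell S(t_0)\ge8r^{3/2}$. Then $S(t)\ge S(t_0)e^{c_1\ell(t-t_0)/2}$, and therefore
$$\int_{t_0}^t4r^{3/2}/S\le1.$$

Next, differentiate $\omega_t(R_t)=M_tR_t^{s_t}$. Before $s_t$ reaches $\eta$, its logarithmic derivative is $\lambda_t\log(1/R_t)+O(1)$. Afterwards it is $\frac{1+\eta}{1-\eta}\lambda_t\log(1/M_t)+O(1)$. Since $\lambda_t\le2/L$, both expressions are at most $\lambda_t\log(1/R_t)+9\eta\ell/L$.

Subtracting Eq (29) and using Eq (28), we obtain
$$\dot\Gamma\le\frac8L\Gamma_++\frac{10\eta\ell}L+\frac{4r^{3/2}}S.$$
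Grönwall's lemma and Eq (22) give $\Gamma\le\alpha\ell/2+C_B\log\ell<\alpha\ell$. This proves the claim.

**7. Conclusion.** Since $s_T=\eta\le\alpha$ and $\gamma_T^\eta\le\gamma_T\le1$,
$$S(T)\ge r^\alpha M_T^{1+\eta}\ge c\,r^{\gamma_T+2\alpha}.$$
Some clean agent $u_*$ therefore has $|z_{u_*}(T)|\ge cr^{\gamma_T+2\alpha}$.

By Eq (5) for $Y$, the function $z_u(T)$ varies by at most $Cr^{7\beta_T/4}$ on $|u-u_*|\le r^{7/4}$. This variation is negligible, because
$$\gamma_T+2\alpha\le(\sqrt e+\tfrac1{20})\beta_T<\tfrac74\beta_T.$$
These clean agents have mass at least $r^{7/4}/2$, and $Nr^{7/4}\to\infty$. Step 1 now gives
$$\mathcal R_N(T)\ge c\,r^{\gamma_T+2\alpha}\ge c\,N^{-(\gamma_T+2\alpha)/(2-\alpha)}$$
for all large $N$. Since $\alpha$ can be taken arbitrarily small, Eq (7) follows. $\square$
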